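\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}^+}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Proof of Acceleration in Distributed Optimization\\ via Rescaling of the Heavy-Ball ODE}
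\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang, Uribe, Mokhtari and Jadbabaie that an order-$s$ Runge-Kutta discretization of the dual heavy-ball ODE solves strongly convex problems over networks at the rate $\Oc(N^{-2s/(s+1)})$. A linear change of coordinates reduces each step to the classical local error bound, and this replaces the earlier estimates on elementary differentials. The proof uses one derivative fewer, improves the constants, and works for every constant in the step size once $N$ is large.
\end{abstract}

\section{Introduction}

The momentum methods of Polyak~\cite{polyak} and Nesterov~\cite{nesterov} have second-order differential equations as their continuous-time limits~\cite{su}. Zhang, Mokhtari, Sra and Jadbabaie~\cite{zmsj} showed that one can also go in the other direction: a standard Runge-Kutta (RK) integrator, applied to a suitable heavy-ball ODE, is an accelerated method. Zhang, Uribe, Mokhtari and Jadbabaie~\cite{zumj} carried this over to networks. They proved that $N$ steps of order $s$ on the dual problem bring the squared consensus error and the squared distance to the optimum down to $\Oc(N^{-2s/(s+1)})$, and the objective gap down to $\Oc(N^{-s/(s+1)})$.

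The proof in~\cite{zumj} invokes Proposition~7 and Theorem~1 of~\cite{zmsj}, and most of the work lies there. The Lyapunov function has weights that grow with time, so the discretization error must be shown to decay with time. In~\cite{zmsj} this is done over several appendices, by following the decay through the elementary differentials (rooted trees) of the exact and numerical solutions, and then estimating the effect of the error on the Lyapunov function.

Our proof rests on a single cancellation. Let $V$ be the square root of the Lyapunov function. At time $t$, the velocity and the gradient both have size $\Oc(V/t)$. If we magnify the state space by $t/V$, the vector field has bounded derivatives, so a step of length $h$ has error $\Oc(h^{s+1})$. In the original coordinates the error is therefore $\Oc(h^{s+1}V/t)$. Since $V$ is $\Oc(t)$-Lipschitz, the factors of $t$ cancel, and a step multiplies $V$ by at most $1+\Oc(h^{s+1})$. Thus $V$ stays bounded for $N$ steps when $h$ is of order $N^{-1/(s+1)}$. All three rates follow.

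Sections~\ref{sec:problem} and~\ref{sec:dual} set up the problem and its dual. Section~\ref{sec:algorithm} describes the integrator, the ODE and the distributed method. Section~\ref{sec:convergence} proves the one-step estimate and the theorem, and Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Related work.}
The algorithm and the reduction to the dual gap are those of~\cite{zumj}; dual methods based on Nesterov's scheme appear in~\cite{scaman,uribe}. The Lyapunov function is that of~\cite{zmsj}, which modifies one from~\cite{su}. The local error bound is Runge's~\cite[Section~II.3]{hnw}, and the affine equivariance of RK methods is classical; see~\cite{mmmv}. Karafyllis and Gr\"une~\cite{kg} use local errors proportional to the size of the vector field to preserve Lyapunov stability. Zhang, Sra and Jadbabaie~\cite{zsj} balance the scales of position and velocity, as we do, in an analysis of constant friction that again uses elementary differentials. The closest precedent for our magnification is due to Orvieto~\cite{orvieto}, who rescales a Verlet step by the size of the Hamiltonian gradient to control a modified energy for analytic objectives. Our contribution is to combine such a rescaling with the Lipschitz continuity of $V$, so that the time-dependent weights cancel. We use no result of~\cite{zumj,zmsj} as a black box, and we include the proof of Runge's bound. Table~\ref{tab} compares the two analyses.

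\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
\toprule
 & \cite{zumj} with \cite{zmsj} & This work\\
\midrule
Local error & elementary differentials & rescaling\\
Derivatives used & $s+2$ & $s+1$\\
Step size constant $h_0$ & small & small, or arbitrary for large $N$\\
Constant in the dual gap & $\E^3(\beta+D+1)^2$ & $\E\max\{\beta,D,\E\}$\\
\bottomrule
\end{tabular}
\caption{Here $\beta$ is the smoothness constant of the dual function, $D$ bounds the derivatives used, and $\E$ bounds the initial value of the Lyapunov function. Factors that depend only on the integrator are omitted.}
\label{tab}
\end{table}

\noindent\textbf{Notation.}
Vectors carry the Euclidean norm and derivatives carry the induced operator norm. We write $[\,\cdot\,;\,\cdot\,]$ for stacked vectors, $e=\exp(1)$, and $F^*$ for the convex conjugate of $F$.

\section{Problem Formulation}\label{sec:problem}

Each of the $n\ge2$ nodes of a graph holds a convex function $f_i:\R^p\to\R$ and communicates with its neighbors. The goal is to find the minimizer $x^*$ of $\sum_i f_i$. Let $L$ be the graph Laplacian and $\bL=L\otimes I_p$, with largest eigenvalue $\lmax$ and smallest positive eigenvalue $\lmin$. For $\bx=[x_1;\dots;x_n]$ put $F(\bx)=\sum_i f_i(x_i)$. On a connected graph, $\sqrt{\bL}\bx=0$ means that all the $x_i$ agree. Hence $\bx^*=[x^*;\dots;x^*]$ solves
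\[
\min_{\bx\in\R^{np}}F(\bx)\quad\text{subject to}\quad\sqrt{\bL}\,\bx=0 .
\]

\section{Dual Domain Representation}\label{sec:dual}

The dual problem is to minimize
\begin{equation}\label{eq:dual}
\varphi(\by)=F^*(\sqrt{\bL}\by)=\max_{\bx}\big\{\inner{\by,\sqrt{\bL}\bx}-F(\bx)\big\}.
\end{equation}
We work under the four assumptions of~\cite{zumj}.

\begin{assumption}\label{as:graph}
The graph is fixed, undirected and connected.
\end{assumption}

\begin{assumption}\label{as:mu}
Every $f_i$ is $\mu$-strongly convex.
\end{assumption}

The other two are local. They concern the same ball as in~\cite{zumj}, namely $\B=\{\bx:\|\bx-\bx^*\|\le r\}$, where
\[
r=\frac{\sqrt{2\E\lmax}}{\mu},\qquad
\E=e\left[\frac{\|\nabla F(\bx^*)\|^2}{\lmin}+F(\bx^*)-\min F\right]+1 .
\]

\begin{assumption}\label{as:M}
Every $f_i$ is $M$-Lipschitz on the projection $\{x:\|x-x^*\|\le r\}$ of $\B$ to $\R^p$.
\end{assumption}

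\begin{assumption}\label{as:s}
$F$ is $s+2$ times differentiable on $\B$.
\end{assumption}

Of Assumption~\ref{as:s} we use only that $F$ is $C^{s+1}$ in the interior of $\B$.

The conjugate of a $\mu$-strongly convex function is differentiable with $(1/\mu)$-Lipschitz gradient~\cite[Proposition~12.60]{rw}. So the maximizer in~\eqref{eq:dual} is $\bx(\by)=\nabla F^*(\sqrt{\bL}\by)$, the function $\varphi$ is convex, and $\nabla\varphi(\by)=\sqrt{\bL}\,\bx(\by)$ is Lipschitz with constant
\[
\beta=\lmax/\mu .
\]
The next lemma collects the remaining facts about $\varphi$ that we need.

\begin{lemma}\label{lem:dual}
The function $\varphi$ has a minimizer $\by^*$ with $\sqrt{\bL}\by^*=\nabla F(\bx^*)$, and the gap $\Delta=\varphi-\varphi(\by^*)$ satisfies:
\begin{enumerate}
\item[(a)] $\|\by^*\|^2+\Delta(0)\le\E/e$;
\item[(b)] $\|\bx(\by)-\bx^*\|^2\le2\Delta(\by)/\mu$ for all $\by$;
\item[(c)] $\|\nabla\varphi\|^2\le2\beta\Delta$, and $\sqrt\Delta$ is $\sqrt{\beta/2}$-Lipschitz;
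\item[(d)] $\varphi$ is $C^{s+1}$ near $\Y=\{\by:\Delta(\by)\le\frac89\beta\E\}$, and its derivatives of orders $2,\dots,s+1$ are bounded on $\Y$ by some $D<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By optimality, $\nabla F(\bx^*)$ is orthogonal to $\ker\bL$, so it equals $\sqrt{\bL}\by^*$ for some $\by^*$ with $\|\by^*\|^2\le\|\nabla F(\bx^*)\|^2/\lmin$. Then $\bx(\by^*)=\bx^*$, whence $\nabla\varphi(\by^*)=0$ and $\varphi(\by^*)=-F(\bx^*)$. As $\varphi(0)=-\min F$, this gives (a).

The function maximized in~\eqref{eq:dual} is $\mu$-strongly concave, and its value at $\bx^*$ is $-F(\bx^*)=\varphi(\by^*)$. This gives (b).

For (c), smoothness gives
\[
0\le\Delta(\by+\bd)\le\Delta(\by)+\inner{\nabla\varphi(\by),\bd}+\tfrac\beta2\|\bd\|^2 .
\]
The choice $\bd=-\nabla\varphi(\by)/\beta$ proves the gradient bound. By that bound, the right side is at most $\big(\sqrt{\Delta(\by)}+\sqrt{\beta/2}\,\|\bd\|\big)^2$ for every $\bd$.

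For (d), let $\B'$ be the closed ball of radius $\sqrt{8/9}\,r$ about $\bx^*$. If $\by\in\Y$, then $\bx(\by)\in\B'$ by (b), so $\sqrt{\bL}\by$ lies in the compact set $\nabla F(\B')$. Near this set the inverse $\nabla F^*$ of $\nabla F$ is $C^s$, by the inverse function theorem and $\nabla^2F\succeq\mu I$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

\subsection{Runge-Kutta integrators}

For an ODE $\dot{\bz}=G(\bz)$, let $\Psi_h(\bz)$ be the exact solution from $\bz$ after time $h$. An explicit RK integrator with $S$ stages computes
\begin{equation}\label{eq:rk}
g_i=\bz+h\sum_{j<i}a_{ij}G(g_j),\qquad
\Phi_h(\bz)=\bz+h\sum_{i=1}^Sb_iG(g_i).
\end{equation}

\begin{definition}
The integrator has \emph{order} $s\ge1$ if $\|\Phi_h(\bz)-\Psi_h(\bz)\|=\Oc(h^{s+1})$ as $h\to0$, for every smooth $G$ and every $\bz$.
\end{definition}

In particular $\sum_ib_i=1$. We fix such an integrator from now on. The following is Runge's bound; see~\cite[Theorem~II.3.1]{hnw}.

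\begin{lemma}\label{lem:runge}
Let $H$ be a vector field that is $C^s$ near the ball $\|\bxi\|\le\frac13$, with derivatives of orders $0,\dots,s$ bounded by $B$ on the ball. There is $C_0\ge1$, depending only on $B$ and the integrator, such that the steps for $H$ satisfy
\[
\|\Phi_h(0)-\Psi_h(0)\|\le C_0h^{s+1}\qquad\text{for }0<h\le1/C_0 .
\]
\end{lemma}

\begin{proof}
Since $\|H\|\le B$, the stages and the exact solution stay in the ball when $h$ is small in terms of $B$ and the $a_{ij}$. The slopes $k_i(h)=H(g_i)$ and $k(h)=H(\Psi_h(0))$ satisfy
\[
k_i(h)=H\Big(h\sum_{j<i}a_{ij}k_j(h)\Big),\qquad k(h)=H\Big(\int_0^hk\Big).
\]
The chain rule bounds their first $s$ derivatives in terms of $B$ and the integrator: for $k_i$ by induction on $i$, and for $k$ by induction on the order of the derivative. Expand the slopes to degree $s-1$ in
\[
\Phi_h(0)-\Psi_h(0)=h\sum_ib_ik_i(h)-\int_0^hk .
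\]
The result is a polynomial in $h$ of degree at most $s$, plus a remainder of norm at most $C_0h^{s+1}$. The polynomial is unchanged if $H$ is replaced by its degree-$s$ Taylor polynomial at $0$, which is smooth. It therefore vanishes by the definition of order.
\end{proof}

\subsection{Optimization methods as dynamical systems}

The heavy-ball ODE of~\cite{zmsj,zumj} is $\ddot\by+\frac5t\dot\by+4\nabla\varphi(\by)=0$. In first-order form it reads
\begin{equation}\label{eq:ode}
\dot{\bz}=G(\bz)=\Big[-\tfrac5t\bv-4\nabla\varphi(\by);\ \bv;\ 1\Big],\qquad\bz=[\bv;\by;t].
\end{equation}
We measure progress by the square root of the Lyapunov function of~\cite{zmsj}, which we write as a norm:
\begin{equation}\label{eq:V}
V(\bz)=\Big\|\Big[\tfrac t4\bv;\ \ \by-\by^*+\tfrac t4\bv;\ \ t\sqrt{\Delta(\by)}\Big]\Big\| .
\end{equation}
The definition and Lemma~\ref{lem:dual}(c) give, for $t>0$,
\begin{equation}\label{eq:size}
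\|\bv\|\le\frac{4V}t,\qquad
\Delta(\by)\le\frac{V^2}{t^2},\qquad
\|\by-\by^*\|\le\sqrt2\,V,\qquad
\Delta(\by)\le\beta V^2 .
\end{equation}

\begin{lemma}\label{lem:lyap}
$V$ does not increase along solutions of~\eqref{eq:ode} with $t>0$.
\end{lemma}

\begin{proof}
The first two blocks in~\eqref{eq:V} have time derivatives $-\bv-t\nabla\varphi$ and $-t\nabla\varphi$. In $\frac d{dt}V^2$ the terms in $\inner{\nabla\varphi,\bv}$ cancel, which leaves
\[
\tfrac d{dt}V^2=-\tfrac t2\|\bv\|^2+2t\big(\Delta(\by)-\inner{\nabla\varphi(\by),\by-\by^*}\big).
\]
This is nonpositive by convexity.
\end{proof}

\subsection{Distributed ODE discretization}

Given $N$ and $h_0>0$, the method is
\begin{equation}\label{eq:alg}
h=h_0N^{-\frac1{s+1}},\qquad
\bz_0=[0;0;1],\qquad
\bz_{k+1}=\Phi_h(\bz_k),\qquad
\bx_N=\bx(\by_N),
\end{equation}
where $\bz_k=[\bv_k;\by_k;t_k]$ and $t_k=1+kh$. The nodes store $\hat\bv=\sqrt{\bL}\bv$ and $\hat\by=\sqrt{\bL}\by$. Multiplying~\eqref{eq:rk} through by $\sqrt{\bL}$ shows that these follow the same integrator for the field $[-\frac5t\hat\bv-4\bL\nabla F^*(\hat\by);\hat\bv;1]$, and that $\bx_N=\nabla F^*(\hat\by_N)$. Each evaluation of this field takes one round of communication, in which node $i$ sends $\nabla f_i^*(\hat y_i)$ to its neighbors. This is Algorithm~1 of~\cite{zumj}, with the step size that its proof uses; the exponent printed in its listing is a misprint (Remark~\ref{rem:step}).

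\section{Convergence analysis}\label{sec:convergence}

We first bound the growth of $V$ in one step. The natural unit of time is $1/\omega$, where
\[
\omega=\sqrt{\max\{\beta,D,\E\}}\ \ge1 .
\]

\begin{lemma}\label{lem:step}
There is $C\ge1$, depending only on the integrator, with the following property. Let $\bz=[\bv;\by;t]$ and $\epsilon>0$ satisfy $t\ge1$, $V(\bz)\le\epsilon t$, and
\begin{equation}\label{eq:hyp}
\epsilon\le\omega,\qquad\Delta(\by)\le\beta\E/2 .
\end{equation}
If $0<C\omega h\le1$, then
\[
V(\Phi_h(\bz))\le\big(1+(C\omega h)^{s+1}\big)\,\epsilon t .
\]
\end{lemma}

\begin{proof}
For $\bxi=[\bu;\bw;\tau]$ put $A\bxi=[\epsilon\bu;\ \epsilon\bw/\omega;\ \tau/\omega]$ and $H(\bxi)=\omega^{-1}A^{-1}G(\bz+A\bxi)$. By~\eqref{eq:rk}, the map $\bxi\mapsto\bz+A\bxi$ takes the RK step for $H$ from $0$, of length $\omega h$, to the RK step for $G$ from $\bz$, of length $h$. It does the same for the exact solutions. Explicitly,
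\[
H(\bxi)=\Big[-\frac5{\omega t+\tau}\Big(\frac\bv\epsilon+\bu\Big)-4\bq(\bw);\ \ \frac\bv\epsilon+\bu;\ \ 1\Big],
\qquad
\bq(\bw)=\frac1{\omega\epsilon}\nabla\varphi\Big(\by+\frac\epsilon\omega\bw\Big).
\]
Let $\|\bxi\|\le\frac13$. By~\eqref{eq:hyp} and Lemma~\ref{lem:dual}(c), we have $\sqrt\Delta\le\frac43\sqrt{\beta\E/2}$ at $\by+\epsilon\bw/\omega$, so this point lies in $\Y$. Then~\eqref{eq:size} and Lemma~\ref{lem:dual}(c),(d) give
\[
\omega t+\tau\ge\tfrac23,\qquad
\|\bv/\epsilon\|\le4,\qquad
\|\bq(0)\|\le\sqrt2,\qquad
\|\nabla^j\bq(\bw)\|\le\Big(\frac\epsilon\omega\Big)^{j-1}\frac D{\omega^2}\le1\quad(1\le j\le s).
\]
So Lemma~\ref{lem:runge} applies to $H$ with $B$ depending only on $s$. Take $C=4C_0$. In the original coordinates, the difference $\Phi_h(\bz)-\Psi_h(\bz)=[\delta\bv;\delta\by;0]$ satisfies
\[
\max\{\|\delta\bv\|,\ \omega\|\delta\by\|\}\le C_0(\omega h)^{s+1}\epsilon .
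\]
Both points have time coordinate $t+h\le2t$. The triangle inequality in~\eqref{eq:V} and Lemma~\ref{lem:dual}(c) yield
\[
V(\Phi_h(\bz))-V(\Psi_h(\bz))
\le t\|\delta\bv\|+\big(1+t\sqrt{2\beta}\big)\|\delta\by\|
\le4C_0(\omega h)^{s+1}\epsilon t
\le(C\omega h)^{s+1}\epsilon t .
\]
Finally, $V(\Psi_h(\bz))\le V(\bz)\le\epsilon t$ by Lemma~\ref{lem:lyap}.
\end{proof}

We can now prove the convergence theorem, with explicit constants.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:graph}--\ref{as:s} hold, and run the method~\eqref{eq:alg} with an explicit RK integrator of order $s$ and any $h_0>0$. Put $\gamma=(C\omega h_0)^{s+1}$ and $K=e^{2\gamma}\E/h_0^2$. The following bounds hold for every $N\ge1$ if $h_0\le1/(3C\omega)$, and for all sufficiently large $N$ otherwise:

\noindent(i) consensus distance
\[
\|\sqrt{\bL}\bx_N\|^2\le\frac{\lmax K}\mu\,N^{-\frac{2s}{s+1}},
\]
(ii) average distance to the primal optimum
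\[
\frac1n\|\bx_N-\bx^*\|^2\le\frac K{n\mu}\,N^{-\frac{2s}{s+1}},
\]
(iii) average objective gap
\[
\frac1n\,|F(\bx_N)-F(\bx^*)|\le\frac{e^\gamma M}n\sqrt{\frac{2K}\mu}\;N^{-\frac s{s+1}} .
\]
\end{theorem}

\begin{proof}
\emph{\textbf{Step 1: Bound $V$ along the iterates.}}
In both cases $(C\omega h)^{s+1}=\gamma/N\le1$. We show by induction that
\[
V(\bz_k)\le U_k:=\sqrt\E\,e^{\gamma k/N-1/2}\qquad(0\le k\le N).
\]
The case $k=0$ is Lemma~\ref{lem:dual}(a). Since $(1+\gamma/N)U_k\le U_{k+1}$, the inductive step is Lemma~\ref{lem:step} with $\epsilon=U_k/t_k$, provided that~\eqref{eq:hyp} holds.

If $\gamma k/N\le\frac19$, then $U_k^2\le\E/2$. So $\epsilon\le\omega$, and $\Delta(\by_k)\le\beta\E/2$ by~\eqref{eq:size}. This covers every $k$ when $h_0\le1/(3C\omega)$, because then $\gamma\le\frac19$.

If $\gamma k/N>\frac19$, then $t_k\ge Nh/(9\gamma)$. Writing $U=\sqrt\E\,e^{\gamma-1/2}$, we get
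\[
\Delta(\by_k)\le\epsilon^2\le\big(9\gamma U/(Nh)\big)^2 .
\]
The right side does not depend on $k$ and tends to $0$ as $N\to\infty$, so~\eqref{eq:hyp} holds for large $N$.

\smallskip
\emph{\textbf{Step 2: Bound the distances to the optimum and to consensus.}}
We have $V(\bz_N)\le U$ and $t_N\ge Nh=h_0N^{s/(s+1)}$. By Lemma~\ref{lem:dual}(b) and~\eqref{eq:size},
\[
\|\bx_N-\bx^*\|^2\le\frac2\mu\Delta(\by_N)\le\frac{2U^2}{\mu(Nh)^2}\le\frac K\mu N^{-\frac{2s}{s+1}} .
\]
This is (ii). It implies (i), because $\sqrt{\bL}\bx_N=\sqrt{\bL}(\bx_N-\bx^*)$.

\smallskip
\emph{\textbf{Step 3: Bound the objective gap.}}
The vectors $\sqrt{\bL}\by_N$ and $\sqrt{\bL}\by^*$ are subgradients of $F$ at $\bx_N$ and $\bx^*$. Since $\|\by^*\|\le U$ and $\|\by_N-\by^*\|\le\sqrt2\,U$, both have norm at most $(1+\sqrt2)U\sqrt{\lmax}\le\sqrt2\,e^\gamma\mu r$. By convexity,
\[
|F(\bx_N)-F(\bx^*)|\le\sqrt2\,e^\gamma\mu r\,\|\bx_N-\bx^*\| .
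\]
Moreover $\mu r\le M$. Indeed, for $\|d\|<r$ the gradients of $f_1$ at $x^*\pm d$ have norm at most $M$ and differ by at least $2\mu\|d\|$. Now (iii) follows from (ii).
\end{proof}

We compare this with the statement in~\cite{zumj}. There the three bounds are
\[
\Oc\Big(S\beta^3N^{-\frac{2s}{s+1}}\Big),\qquad
\Oc\Big(\frac{S\beta^2}{n\mu}N^{-\frac{2s}{s+1}}\Big),\qquad
\Oc\Big(\frac Mn\sqrt{\frac{S\beta^3}{\lmin}}\,N^{-\frac s{s+1}}\Big).
\]
They come from the constant in the middle column of Table~\ref{tab}: the notation suppresses $\E$, $D$ and the constants of the integrator, and shortens $(\beta+D+1)^2$ to $\beta^2$. With $h_0=1/(3C\omega)$, Theorem~\ref{thm} has $\gamma\le\frac19$ and
\[
K\le12\,C^2\E\max\{\beta,D,\E\}\le12\,C^2\E^2(\beta+D+1).
\]
Under the same convention this is $\Oc(\beta)$, and in particular $\Oc(S\beta^2)$. Substituting $K=\Oc(S\beta^2)$ in Theorem~\ref{thm} gives all three bounds of~\cite{zumj}, the last because $\beta^2/\mu\le\beta^3/\lmin$. Our bound (iii) is also two-sided, which matters because $\bx_N$ need not be feasible.

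\begin{remark}\label{rem:step}
The listing of Algorithm~1 in~\cite{zumj} reads $h=h_0N^{-s/(s+1)}$. The proof there applies \cite[Theorem~1]{zmsj}, which has the step size in~\eqref{eq:alg}. The listed exponent cannot be the intended one, because it makes (ii) false for $s\ge3$.

To see this, take two nodes with $f_{1,2}(x)=\frac12(x\mp1)^2$, so that $\bx^*=0$. Along the exact flow $\bx(\by(t))=u(t)[1;-1]$, where $\ddot u+\frac5t\dot u+8u=0$, $u(1)=1$ and $\dot u(1)=0$. The function $t^2u$ solves Bessel's equation of order $2$ in the variable $\sqrt8\,t$. Hence $t^{5/2}u(t)=\alpha\cos(\sqrt8\,t+\theta)+o(1)$ with $\alpha\ne0$. This linear flow does not increase $\dot u^2+8u^2$, so the local errors add up to at most $\Oc(Nh^{s+1})=\Oc(N^{1-s})$. The final times $1+h_0N^{1/(s+1)}$ tend to infinity with gaps tending to zero. Therefore $\|\bx_N-\bx^*\|^2\ge cN^{-5/(s+1)}$ for some $c>0$ and infinitely many $N$, while $5<2s$.
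\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}

The accelerated rate of direct discretization follows from the monotonicity of $V$ and Runge's error bound, joined by one linear change of coordinates. The argument also keeps every stage of the integrator in the region where smoothness is assumed. It shows that the rate itself requires no knowledge of the problem, since any $h_0$ works for large $N$.

The constant $K$ still involves higher derivatives of the dual function, and we do not claim that it or the exponent is optimal. It would be interesting to extend the one-step estimate to local maximizations that are solved only approximately.

\end{document}
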